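# Sparsity Characterizes Tractable Generative Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal component analysis when the top eigenvector of an otherwise arbitrary covariance matrix lies in a known set, such as the range of a generative model with $k$-dimensional inputs. About $k$ samples suffice statistically, and we ask which priors can be exploited efficiently. For every prior, we show that the fraction of the top eigenvalue that efficient statistical query algorithms must lose equals the squared error of sparsely approximating the prior in the best polynomial-size dictionary. Low-degree tests face the same barrier. A semidefinite program attains it, with no initialization and no projection onto the prior. We then find the computational rate for wide random ReLU networks, which admit efficient recovery from nearly $k$ samples in the spiked model. At depth $d$, with $m=k^\alpha$ samples, the loss is asymptotic to $d/(6(\pi\alpha)^{3/2})$ as $\alpha$ grows. Under the tensor PCA conjecture, and allowing an arbitrarily small representation error, no polynomial-time algorithm does better.

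## I. Introduction

Principal component analysis (PCA) estimates the direction of largest variance of a distribution on $\mathbb R^n$ from $m$ samples. When $m\ll n$, this requires prior knowledge of the direction. The classical assumption is that it has at most $s$ nonzero entries. Then about $s\log n$ samples suffice, although efficient algorithms appear to need about $s^2$.

Following the success of generative priors in compressed sensing [2], Liu, Liu, Ghosh, Han and Scarlett [1] introduced generative PCA (GPCA). The top eigenvector lies in the range of an $L$-Lipschitz map with $k$-dimensional inputs, and the rest of the population matrix is arbitrary. They proved that the optimal error is of order $\sqrt{k\log L/m}$. Their iterative algorithm needs a good initial vector and exact projections onto the range, so they left open whether the computational-statistical gap can be closed. Positive results for random networks under white noise [9], [10] suggest that it can.

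In this paper, we classify the priors for which this is possible up to polynomial factors, in two standard models of computation. They are exactly the priors that are approximately sparse in a small dictionary. Random ReLU networks need a sparsity level that grows quickly with the accuracy, and so their sample complexity is an unbounded power of $k$.

### A. Related Work

**Sparse and structured PCA:** Semidefinite programs solve sparse PCA for general covariances with $O(s^2\log n)$ samples [3], [4], and a combinatorial method nearly matches this [5]. The exponent is optimal under the planted clique conjecture [6], [7]. Path and tree sparsity are treated in [8]. The authors of [5] show that several particular algorithms fail outside the spiked model.

**Generative priors:** For spiked models with random network priors, no gap is observed in [9], and a polynomial-time algorithm with sample size nearly linear in $k$ is given in [10]. Guarantees for general matrices [1], [11] assume an initialization and exact projections.

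**Sources of the techniques:** Nearly orthogonal families are the standard route to statistical query lower bounds [12], [13]. Characterizations by approximation are known in supervised learning [14], [15]. Covariance perturbations that hide a signal appear in [16], [17]. Greedy dictionary learning without incoherence is studied in [19]. Gaussian cloning and order reduction are known tools for tensor PCA [21], [22]. The kernels of random networks, and their decay, are described in [23], [24].

### B. Contributions

- For every prior, we give a lower bound in terms of its sparse approximation error (Theorem 2). The hard covariances differ from the spiked model only by having *less* noise in one direction.
- We show that this error is attained (Theorem 1), which gives an exact characterization (Corollary 1). The semidefinite program used is standard, and the dictionary can be learned from draws of the generator. The classification extends to regression with unknown design covariance (Corollary 2).
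- For random networks, we give a new algorithm and a reduction from tensor PCA (Theorem 3). For ReLU networks the two match asymptotically, including the constant (Corollary 3).

### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathcal S^{n-1}$ for the unit sphere, with $n\ge3$. The symbols $C,C_1,C_2$ denote constants. Running times are in real arithmetic, with convex programs solved to negligible error.

## II. Problem Setup

We use the following setting.

- The *prior* is a compact set $T\subseteq\mathcal S^{n-1}$, for example the range of a generative model $G$. We observe independent samples $y_1,\dots,y_m\sim\mathcal N(0,\Sigma)$, where
$$\Sigma\in\mathcal C(T):=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ \Sigma x=x\text{ for some }x\in T\}.$$
This is the general model of [1], with Gaussian samples and top eigenvalue one.

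- The *loss* of a unit vector $w$ is $\ell(w)=1-w^T\Sigma w$. We do not require $w\in T$. If the second eigenvalue is $1-g$, then
$$g\,(1-\langle w,x\rangle^2)\le\ell(w)\le1-\langle w,x\rangle^2.\tag{1}$$

- A *dictionary* $\mathcal D$ is a finite subset of the unit ball. Let $K_s(\mathcal D)=\{\sum_{b\in\mathcal D}c_bb:\sum|c_b|\le\sqrt s\}$. The *sparse approximation error* of $T$ is
$$\tau(T;s,N)=\min_{|\mathcal D|\le N}\ \max_{x\in T}\ \operatorname{dist}^2(x,K_s(\mathcal D)).$$
If $\mathcal D$ is orthonormal, then $K_s(\mathcal D)$ contains its $s$-sparse unit combinations. Conversely, by Maurey's sampling argument, each point of $K_s(\mathcal D)$ is within $\epsilon$ of a combination of $\lceil s/\epsilon^2\rceil$ atoms.

- A *statistical query (SQ) algorithm* adaptively submits functions $\psi:\mathbb R^n\to[-1,1]$ and receives $\mathbb E\psi(y)$ up to an adversarial error, called the tolerance. Tolerance $m^{-1/2}$ corresponds to $m$ samples.

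- For laws $\mathbb P$ and $\mathbb Q$ of the $m$ samples, the *degree-$D$ advantage* is
$$\mathrm{Adv}_D=\sup_{\deg F\le D}\frac{\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F}{\sqrt{\operatorname{Var}_{\mathbb Q}F}}.$$
A vanishing advantage is standard evidence of hardness, though not a proof of it [18].

**Algorithm 1** (inputs $s,\tau,\epsilon$)

1. *Dictionary, if none is given.* Start with $\mathcal D=\emptyset$ and replace $s$ by $s'=64s^2/\epsilon^4$. For each draw $x$ from the generator, find the nearest point $a\in K_{s'}(\mathcal D)$. If $\|x-a\|^2>\tau+\epsilon$, add $(x-a)/\|x-a\|$ to $\mathcal D$.
2. *Estimation.* Let $V$ be the sample covariance of half of the data. Maximize $\langle V,X\rangle$ over
$$X\succeq0,\qquad\operatorname{tr}X=1,\qquad X=\sum_{b,b'\in\mathcal D}c_{bb'}\,bb'^T,\qquad\sum|c_{bb'}|\le4s/\epsilon^2.$$
Return the eigenvector of $X$ with the largest empirical variance on the other half.

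The next lemma, proved in Appendix A, drives both the upper and the lower bound.

**Lemma 1.**

(a) Let the unit vector $x$ have nearest point $a\ne x$ in $K_s(\mathcal D)$, and put $v=(x-a)/\|x-a\|$. Then $\langle x,v\rangle\ge\|x-a\|$, and $|\langle v,b\rangle|\le s^{-1/2}$ for all $b\in\mathcal D$.

(b) Let unit vectors $v_j$ satisfy $|\langle v_i,v_j\rangle|\le\eta$ for $i\ne j$, and let $\|w\|\le1$. Then at most $1/\eta$ indices satisfy $\langle w,v_j\rangle^2\ge2\eta$.

## III. Specialized Data Models and Examples

**Example 1 (A spike with one quiet direction).** Let $x,v$ be unit vectors with $c=\langle x,v\rangle>0$, and let $0<g<c^2$. The vector $u=2cx-v$ has unit norm. Define
$$\Sigma(x,v)=(1-g)I+\frac{g}{2c^2}\,(vu^T+uv^T).\tag{2}$$
The vectors $v+u=2cx$ and $v-u$ are eigenvectors, with eigenvalues $1$ and $1-g/c^2$. All other eigenvalues equal $1-g$.

So $\Sigma(x,v)$ is the spiked covariance $(1-g)I+gxx^T$ with the variance reduced along one direction orthogonal to $x$. Yet its compression to $v^\perp$ is exactly $(1-g)I$. Any easily found part of $x$ is invisible unless one also finds $v$.

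Theorems 1 and 2 concern arbitrary priors. For Theorem 3, we let $k\to\infty$ under the following assumption.

**Assumption 1 (Isotropic generator).** Fix $f(t)=\sum_ja_jt^j$ with $a_j\ge0$ and $f(1)=1$, and put $q_p=\sum_{j>p}a_j$. The map $G:\mathcal S^{k-1}\to\mathcal S^{n-1}$ is continuous and computable in polynomial time, $k^A\le n\le k^{O(1)}$, and
$$\sup_{z,z'}|\langle G(z),G(z')\rangle-f(\langle z,z'\rangle)|\le k^{-A}.$$
Here $A$ is a constant that is sufficiently large in terms of the other fixed parameters.

**Example 2 (Random networks).** Let $\sigma$ be Lipschitz with $\mathbb E\sigma(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$. Let $G$ compose $d$ layers $h\mapsto\sigma(W_ih)/\|\sigma(W_ih)\|$, with standard Gaussian weights and widths $k^{3A}\le n_1\le\dots\le n_d=n\le k^{O(1)}$. With high probability, Assumption 1 holds and $G$ is $O(1)$-Lipschitz (Appendix E). Here $f$ is the $d$-fold composition of $f_\sigma(t)=\mathbb E\sigma(\xi)\sigma(\xi')$, where $\xi,\xi'$ have correlation $t$. For ReLU, this is the usual offset-free random network with normalized output.

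**Assumption 2 (Tensor PCA conjecture [20], [21]).** Fix $\nu\ge3$ and $\delta>0$. Let $z$ be uniform on $\{\pm k^{-1/2}\}^k$, let $W$ be a tensor with independent standard Gaussian entries, and let $\lambda^2=k^{\nu/2-\delta}$. No polynomial-time test, uniform or not, distinguishes $\lambda z^{\otimes\nu}+W$ from $W$ with advantage $1/2$ for all large $k$.

## IV. Main Results

We begin with the upper bound, proved in Appendix A.

**Theorem 1.** Let $\epsilon,\beta\in(0,1)$ and $s\ge1$.

(a) Suppose that $|\mathcal D|\le N$ and that the top eigenvector satisfies $\operatorname{dist}^2(x,K_s(\mathcal D))\le\tau$. With $m=Cs^2\epsilon^{-6}\log(nN)$ samples, Step 2 attains $\ell(w)\le\tau+\epsilon$ with probability $0.99$, in time $\operatorname{poly}(n,N,s,1/\epsilon)$. It can instead use $O(N^2+n)$ statistical queries of tolerance $\epsilon^3/(Cs)$.

(b) Suppose that $\tau(T;s,N)\le\tau$, and let $\mu$ be any distribution on $T$. From $\lceil8sN/(\epsilon^2\beta)\rceil$ draws of $\mu$, Step 1 finds at most $8sN/\epsilon^2$ atoms. With probability at least $1-\beta$ over these draws and a fresh $x\sim\mu$, we have $\operatorname{dist}^2(x,K_{s'}(\mathcal D))\le\tau+\epsilon$.

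Our main theorem, proved in Appendix B, shows that no other feature of the prior lowers this loss.

**Theorem 2.** Let $T$ be any prior, $\tau=\tau(T;s,N)$ and $0<g<\tau$. Put $\gamma=1-g$, and suppose that $\theta:=2/(\gamma^2\sqrt s)\le1/2$. There is a family of at least $N/2$ matrices in $\mathcal C(T)$, each with eigengap $g$, such that the following hold for a uniformly random member.

(a) Any SQ algorithm with $Q$ queries of tolerance $3\sqrt\theta$ attains $\ell(w)<g-\sqrt\theta$ with probability at most
$$\frac{4(Q+1)}{N}\,(1-g/\tau)^{-1/2}\,\theta^{-1-1/\gamma}.$$

(b) Against $m\ge2$ samples from $\mathcal N(0,\gamma I)$,
$$\mathrm{Adv}_D^2\le(1-\theta)^{-m}-1+\frac4N\,(m/\gamma^2)^{D/2}.$$

Part (b) bears on estimation because an estimator with loss below $g-\epsilon$ gives a test: measure the variance along its output. The gap $g$ can be a constant, in which case the exhaustive estimator of [1] solves these instances at the optimal statistical rate.

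**Corollary 1.** Let $T_n\subseteq\mathcal S^{n-1}$ be any sequence of priors, let $\log n\le k=k_n\le n$, and define
$$\tau_*=\lim_{C\to\infty}\limsup_{n\to\infty}\tau(T_n;k^C,n^C).$$
The infimum of the losses that SQ algorithms can guarantee on $\mathcal C(T_n)$, using $n^{O(1)}$ queries of tolerance $k^{-O(1)}$, equals $\tau_*$. In particular, they can recover the eigenvector to every fixed accuracy at every fixed eigengap if and only if $\tau_*=0$.

**Remark 1.** The loss is characterized exactly, but the sample size only polynomially: our bounds place it between $\sqrt s$ and $s^2\log(nN)$. Ordinary sparse PCA shows that the upper exponent cannot be improved, assuming planted clique hardness [7].

The same quantity governs regression. Suppose that we observe pairs $(a,\langle a,x\rangle+\xi)$, with $x\in T$, $\xi\sim\mathcal N(0,1)$, and $a\sim\mathcal N(0,\Sigma)$ for an unknown $\Sigma$.

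**Corollary 2.** Let $\tau=\tau(T;s,N)>0$ and $\theta:=8/(\tau^2\sqrt s)\le1/2$. There is a distribution on instances with $\frac12I\preceq\Sigma\preceq\frac2\tau I$ on which any SQ algorithm with $Q$ queries of tolerance $3\sqrt\theta$ attains $\|w-x\|<\sqrt\tau-\sqrt\theta$ with probability at most $6(Q+1)\theta^{-1-2/\tau}/N$. Conversely, for fixed $\kappa$ and $\frac12I\preceq\Sigma\preceq\kappa I$, least squares over the best $K_s(\mathcal D)$ attains $\|w-x\|^2\le2\kappa\tau+\epsilon$ from $O(s^2\epsilon^{-2}\log 2N)$ samples.

We now turn to isotropic generators. The proof is in Appendices C and D.

**Theorem 3.** Under Assumption 1, let $T=\operatorname{Range}(G)$, and fix an integer $p\ge1$ and constants $\epsilon,\rho,\alpha>0$. Let $T^\rho$ be the set of unit vectors within distance $\rho$ of $T$.

(a) With probability $0.9$, polynomial-time algorithms attain on $\mathcal C(T)$:

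- loss $q_p+\epsilon$, from $O(k^p)$ samples;
- loss $q_p/(1-q_h)+\epsilon$, from $O(k^{\lceil p/2\rceil+4h})$ samples, for any $0\le h\le p$ with $q_h<1$.

On $\mathcal C(T^\rho)$, the same holds with $q_p$ replaced by $(\sqrt{q_p}+\rho)^2$.

(b) Let $0<g<q_p$ and $\alpha<(p+1)/2$. There are $\delta>0$ and a distribution on matrices in $\mathcal C(T)$ with eigengap $g$ such that:

- every SQ algorithm with $e^{k^\delta}$ queries of tolerance $k^{-\alpha/2}$ has loss at least $g-o(1)$ with probability $1-o(1)$;
- against $k^\alpha$ samples from $\mathcal N(0,(1-g)I)$, we have $\mathrm{Adv}_{k^\delta}=o(1)$.

(c) Suppose that Assumption 2 holds, $f$ is not a polynomial, $q_p<1$ and $\alpha<p/2$. Then no polynomial-time algorithm with $k^\alpha$ samples attains loss $q_p-\epsilon$ with probability $2/3$ on $\mathcal C(T^\rho)$. This holds even if the eigengap is promised to be at least $q_p-\epsilon$.

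**Corollary 3.** For a random ReLU network of depth $d$, the upper and lower bounds of Theorem 3 on the loss at $m=k^\alpha$ are both
$$(1+o(1))\,\frac d6\left(\frac{\log k}{\pi\log m}\right)^{3/2}.\tag{3}$$
Here $k\to\infty$ first, and $o(1)$ vanishes as $\alpha\to\infty$.

At any fixed eigengap, $O(k\log n)$ samples suffice statistically [1]. By (1) and (3), accurate efficient recovery at a small gap $g$ needs $k^{\Omega((d/g)^{2/3})}$ samples. For one layer, $q_3=\frac12-\frac3{2\pi}\approx0.0225$, so a gap of two percent already forces $k^{2-o(1)}$ samples in the sense of Theorem 3(b). The obstacle is not the lack of an initial vector, since every output of this network has correlation about $1/\sqrt\pi$ with the all-ones direction.

## V. Conclusion

In the general model of GPCA, statistical query algorithms can use a prior exactly to the extent that it is sparse in a small dictionary, and low-degree tests face the same barrier. For random ReLU networks, the efficient loss decays only logarithmically in $m$.

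Our bounds for arbitrary priors concern these two restricted models. The bound for all polynomial-time algorithms is conditional, is limited to isotropic generators, and allows a small representation error. None of the lower bounds applies when the noise is known to be white.

## Appendix A. Proofs of Lemma 1 and Theorem 1 (Upper Bound)

**Lemma 1.** Since $a$ is the nearest point, it maximizes $\langle v,\cdot\rangle$ over $K_s(\mathcal D)$. Hence $\langle v,a\rangle\ge0$, and $\langle v,a\rangle\ge\sqrt s\,|\langle v,b\rangle|$ for all $b\in\mathcal D$. Also $\langle v,a\rangle=\langle v,x\rangle-\|x-a\|\le1$. This proves (a).

For (b), suppose that $h$ indices qualify. With suitable signs, $2\eta h^2\le\|\sum\pm v_j\|^2\le h+\eta h^2$. ∎

**Theorem 1(a).** We may assume $\tau+\epsilon<1$. Let $a\in K_s(\mathcal D)$ satisfy $\|x-a\|^2\le\tau$. Then $\|a\|\ge1-\sqrt\tau\ge\epsilon/2$, so $X_*=aa^T/\|a\|^2$ is feasible. Since $\Sigma\succeq xx^T$, we have $\langle\Sigma,X_*\rangle\ge1-\tau$.

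By Bernstein's inequality [25] and a union bound, $|b^T(V-\Sigma)b'|\le\epsilon^3/(16s)$ for all atoms $b,b'$. Thus $|\langle V-\Sigma,X\rangle|\le\epsilon/4$ for every feasible $X$, and the maximizer satisfies $\langle\Sigma,X\rangle\ge1-\tau-\epsilon/2$. One of its eigenvectors has at least this variance. The second half of the data estimates all $n$ variances to within $\epsilon/4$, which proves the claim.

The algorithm only needs values $e^T\Sigma e$ with $\|e\|\le2$, using $e=b\pm b'$ for the objective. Each is obtained from one query, because $\mathbb E\cos\langle y,e\rangle=\exp(-e^T\Sigma e/2)$. ∎

**Theorem 1(b).** Again assume $\tau+\epsilon<1$. Let $v_j$ be the $j$-th added atom, and let $x_j$ be the draw that produced it. By Lemma 1(a), $\langle x_j,v_j\rangle\ge\sqrt{\tau+\epsilon}$, and $|\langle v_i,v_j\rangle|\le\eta:=\epsilon^2/(8s)$ for $i\ne j$.

Let $\mathcal D_*$ attain $\tau(T;s,N)$. Approximating $x_j$ by $a\in K_s(\mathcal D_*)$ gives $\langle a,v_j\rangle\ge\sqrt{\tau+\epsilon}-\sqrt\tau\ge\epsilon/2$. So some $b\in\mathcal D_*$ has $\langle b,v_j\rangle^2\ge\epsilon^2/(4s)=2\eta$. By Lemma 1(b), at most $N/\eta$ atoms are ever added.

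The probability that the $i$-th draw adds an atom is non-increasing in $i$, and these probabilities sum to at most $N/\eta$. After $N/(\eta\beta)$ draws, it is therefore at most $\beta$. ∎

## Appendix B. Proof of Theorem 2 (Lower Bound for Every Prior)

### A. An Auxiliary Result

**Lemma 2.** For $1\le j\le J$, let $\Delta_j=\frac{\kappa_j}2(v_ju_j^T+u_jv_j^T)$, with unit vectors $u_j,v_j$ and $0\le\kappa_j\le\kappa$, where $\kappa\ge1$. Suppose that $I+\Delta_j\succ0$ has determinant at least $\delta_0\in(0,1]$, and that
$$|\langle v_j,v_i\rangle|\le\eta,\qquad|\langle v_j,u_i\rangle|\le3\eta\qquad(i<j).$$
Suppose that $\theta:=2\kappa^2\eta\le1/2$. Let $P_j=\mathcal N(0,I+\Delta_j)$ and $P_0=\mathcal N(0,I)$.

(a) If $|\psi|\le1$, then at most $2\delta_0^{-1/2}\theta^{-1-\kappa}$ indices satisfy $|\mathbb E_j\psi-\mathbb E_0\psi|>3\sqrt\theta$.

(b) For the uniform mixture of the $P_j^{\otimes m}$ against $P_0^{\otimes m}$, with $m\ge2$,
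$$\mathrm{Adv}_D^2\le(1-\theta)^{-m}-1+2(m\kappa^2)^{D/2}/J.$$

*Proof.* Put $\alpha_1=\langle v_i,v_j\rangle\langle u_i,u_j\rangle$ and $\alpha_2=\langle u_i,v_j\rangle\langle v_i,u_j\rangle$. A $2\times2$ computation shows that the nonzero eigenvalues of $\Delta_i\Delta_j$ are among the two complex numbers $\frac{\kappa_i\kappa_j}4(\sqrt{\alpha_1}\pm\sqrt{\alpha_2})^2$. Their moduli are at most $\kappa^2$. If $i\ne j$, they are at most $\kappa^2(1+\sqrt3)^2\eta/4\le\theta$.

Let $L_j=dP_j/dP_0$. For $i\ne j$, Gaussian integration gives
$$\mathbb E_0L_iL_j=\det(I-\Delta_i\Delta_j)^{-1/2}\le(1-\theta)^{-1}\le1+2\theta.\tag{4}$$
To see that the integral converges, consider the symmetric matrix $(I+t\Delta_i)^{-1}+(I+t\Delta_j)^{-1}-I$. It equals $I$ at $t=0$, and its determinant is a positive multiple of $\det(I-t^2\Delta_i\Delta_j)\ne0$ on $[0,1]$. It is therefore positive definite at $t=1$.

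(a) The matrix $\Delta_j$ has at most one positive eigenvalue, which is at most $\kappa$. Hence, under $P_j$, we have $L_j\le\delta_0^{-1/2}e^{\kappa\xi^2/2}$ for a standard Gaussian $\xi$. With $K=\delta_0^{-1/2}\theta^{-\kappa}$, this gives $P_j(L_j>K)\le\theta$.

Let $S$ be any set of at least $K/\theta$ indices, and let $R$ be the average of $L_j\mathbf 1\{L_j\le K\}$ over $S$. Then $\mathbb E_0R\ge1-\theta$. By (4), $\mathbb E_0R^2\le1+2\theta+K/|S|\le1+3\theta$. So $\mathbb E_0(R-1)^2\le5\theta$, and
$$\Big|\frac1{|S|}\sum_{j\in S}\mathbb E_j\psi-\mathbb E_0\psi\Big|\le\sqrt{5\theta}+\theta\le3\sqrt\theta.$$
Thus fewer than $K/\theta$ indices deviate by more than $3\sqrt\theta$ in each direction.

(b) Let $H_\omega$ be the orthonormal Hermite polynomials in the $m$ samples. Then $\mathrm{Adv}_D^2$ is the average over $(i,j)$ of $\sum_{1\le|\omega|\le D}\mathbb E_iH_\omega\,\mathbb E_jH_\omega$.

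By the Hermite generating function, $\mathbb E_jH_\omega$ vanishes for odd $|\omega|$ and is otherwise homogeneous of degree $|\omega|/2$ in $\Delta_j$. Apply Parseval's identity and the equality in (4) to $\sqrt t\Delta_i$ and $\sqrt t\Delta_j$ for small $t$. This shows that the terms with $|\omega|=2l$ sum to the coefficient of $t^l$ in $\det(I-t\Delta_i\Delta_j)^{-m/2}$.

For $i\ne j$, this coefficient has modulus at most $\binom{m+l-1}l\theta^l$, and these bounds sum over $l\ge1$ to $(1-\theta)^{-m}-1$. For $i=j$, it is at most $(m\kappa^2)^l$. Summing over $l\le D/2$ proves the claim. ∎

### B. Proof of Theorem 2

Let $J=\lfloor N/2\rfloor+1$. For $j\le J$, the dictionary $\mathcal D_j=\{x_i,v_i:i<j\}$ has at most $N$ atoms. So some $x_j\in T$ has squared distance at least $\tau$ from $K_s(\mathcal D_j)$. Let $v_j$ be its normalized residual. With $\eta=s^{-1/2}$, Lemma 1(a) gives
$$c_j:=\langle x_j,v_j\rangle\ge\sqrt\tau,\qquad|\langle v_j,v_i\rangle|\le\eta,\quad|\langle v_j,x_i\rangle|\le\eta\quad(i<j).\tag{5}$$
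The rest of the proof uses only (5).

Take $\Sigma_j=\Sigma(x_j,v_j)$ from (2). Then $\Sigma_j/\gamma=I+\Delta_j$ satisfies Lemma 2 with
$$u_j=2c_jx_j-v_j,\qquad\kappa_j=\frac g{\gamma c_j^2}\le\kappa=\frac1\gamma,\qquad\delta_0=1-\frac g\tau.$$
Part (b) follows.

For part (a), fix the algorithm's randomness, and answer its queries according to $\mathcal N(0,\gamma I)$. This determines an output $w$. By Lemma 2(a), the answers are valid for all but $2Q\delta_0^{-1/2}\theta^{-1-\kappa}$ indices. By Lemma 1(b), applied with $\theta/2\ge\eta$, all but $2/\theta$ indices satisfy $|\langle w,v_j\rangle|<\sqrt\theta$. For the remaining indices, (2) gives $w^T\Sigma_jw\le\gamma+\sqrt\theta$. Dividing the number of exceptions by $J\ge N/2$ proves (a). ∎

### C. Proofs of Corollaries 1 and 2

**Corollary 1.** Theorem 1(a) attains every loss above $\tau_*$. Conversely, fix $g<\tau'<\tau_*$. By monotonicity, for all $C_1,C_2$ we have $\tau(T_n;k^{C_1},n^{C_2})\ge\tau'$ for infinitely many $n$. Given an algorithm, choose $C_1$ so that $3\sqrt\theta$ is below its tolerance and tends to zero. Then choose $C_2$ so that the probability in Theorem 2(a) tends to zero. The statement about recovery follows from (1). ∎

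**Corollary 2.** For each triple $(x,v,c)$ in (5), take
$$\Sigma=I-(xv^T+vx^T)/c+2vv^T/c^2.$$
Its eigenvalues are $1$ and $(1\pm\sqrt{1-c^2})/c^2\in[1/2,2/\tau]$. Also $\det\Sigma=1/c^2$ and $\Sigma x=v/c$.

Divide the response by $\sqrt2$, and pad $v$ with a zero. The observation is then Gaussian with covariance $I+ve^T+ev^T$, where $e=(v/c^2-x/c,\ 1/(\sqrt2c))$. We have $1/(\sqrt2c^2)\le\|e\|\le1/c^2$. So Lemma 2 applies with $u=e/\|e\|$, $\kappa=2/\tau$ and $\delta_0=1/2$. We may assume $\|w\|\le1$, and we conclude as in Theorem 2(a), using $\|w-x_j\|\ge c_j-|\langle w,v_j\rangle|$.

For the converse, Bernstein's inequality over atoms and pairs of atoms bounds the deviation of the empirical risk on $K_s(\mathcal D)$ by $\epsilon/4$. The minimizer therefore satisfies $(w-x)^T\Sigma(w-x)\le\kappa\tau+\epsilon/2$. ∎

## Appendix C. Structure of Isotropic Generators

Let $F_p=\bigoplus_{j\le p}(\mathbb R^k)^{\otimes j}$ and $\Phi_p(z)=(\sqrt{a_j}\,z^{\otimes j})_{j\le p}$, so that $\|\Phi_p(z)\|^2=1-q_p$.

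**Lemma 3.** Under Assumption 1, fix $p$.

(a) There is a map $r:\mathcal S^{k-1}\to\mathbb R^n$ such that $\langle r(z),G(z')\rangle$ and $\langle r(z),r(z')\rangle$ are both $O((|\langle z,z'\rangle|+k^{-1/2})^{p+1})$, and both equal $q_p+o(1)$ when $z=z'$. The bounds are uniform in $z,z'$.

(b) With high probability, one can compute in polynomial time a linear isometry $M:F_p\to\mathbb R^n$ with $\sup_z\|G(z)-M\Phi_p(z)\|^2\le q_p+o(1)$.

*Proof.* We use standard facts on spherical harmonics [26]. The normalized Gegenbauer polynomials satisfy
$$P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^j,$$
where $\zeta$ is a coordinate of a uniform point of $\mathcal S^{k-2}$. The base has modulus at most one. Hence, uniformly over $j>p$,
$$|P_j(t)|\le\mathbb E(t^2+\zeta^2)^{(p+1)/2}=O\big((|t|+k^{-1/2})^{p+1}\big).\tag{6}$$
Each monomial $t^i$ is a convex combination of $P_0,\dots,P_i$. Its weight on $P_i$ tends to one, because $P_i(t)\to t^i$ coefficientwise. Thus $f=\sum_j\beta_jP_j$ with $\beta_j\ge0$, $\sum\beta_j=1$ and $\beta_j\to a_j$. The coefficients $\beta_j'$ of $\sum_{i\le p}a_it^i$ likewise tend to $a_j$ for $j\le p$.

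Let $Y(z)$ list orthonormal spherical harmonics of degrees at most $p$. Its degree-$j$ block has dimension $N_j$ and squared norm $N_j$, so $\|Y(z)\|^2=O(k^p)$. For uniform $z'$, set
$$B=\mathbb E\,G(z')Y(z')^T,\qquad r(z)=G(z)-BY(z).$$

(a) The map $G\mapsto BY$ projects onto harmonics of degree at most $p$. It is integration against $\langle Y(z),Y(\cdot)\rangle$, which has $L^1$ norm $O(k^{p/2})$. Subtracting this projection in either or both variables turns $f(\langle z,z'\rangle)$ into $\sum_{j>p}\beta_jP_j(\langle z,z'\rangle)$. So both inner products equal this sum up to $O(k^{p-A})$. Now use (6).

(b) Assumption 1 gives $\|B^TB-\Lambda\|\le k^{-A}$, where $\Lambda$ is diagonal with entries $\beta_j/N_j$. Since $\Phi_p$ has degree $p$, we also have $\Phi_p=B'Y$, where $B'^TB'=\Lambda'$ is diagonal with entries $\beta'_j/N_j$.

Take polar decompositions $B=U(B^TB)^{1/2}$ and $B'=U'\Lambda'^{1/2}$ with isometries $U,U'$. Choose an isometry $M$ with $MU'=U$. Using $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ for $X,X'\succeq0$, we get
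$$\|BY(z)-M\Phi_p(z)\|\le O(k^{(p-A)/2})+\Big(\sum_{j\le p}\big(\sqrt{\beta_j}-\sqrt{\beta'_j}\big)^2\Big)^{1/2}=o(1).$$
Together with $\|r(z)\|^2=q_p+o(1)$, this gives the bound. The same argument applies to a Monte Carlo estimate of $B$ with error $o(k^{-p})$. ∎

## Appendix D. Proof of Theorem 3 (Isotropic Generators)

### A. Algorithms

Let the top eigenvector $x$ be within $\rho$ of $G(z)$, allowing $\rho=0$. Put $\phi=\Phi_p(z)$ and $\tau=\|x-M\phi\|^2\le(\sqrt{q_p}+\rho)^2+o(1)$. The range of $M$ has dimension $O(k^p)$ and contains a unit vector of loss at most $\tau$. Ordinary PCA in this subspace proves the first claim.

For the second claim, we find a much smaller subspace by convex optimization. Let $H=I-M^T\Sigma M$, so that $0\preceq H\preceq I$. Since $(I-\Sigma)x=0$,
$$\phi^TH\phi=(M\phi-x)^T(I-\Sigma)(M\phi-x)\le\tau.\tag{7}$$

Flatten each order-$j$ tensor to a $k^{\lfloor j/2\rfloor}\times k^{\lceil j/2\rceil}$ matrix, and place these blocks along a diagonal. This identifies $F_p$ with a coordinate subspace of $\mathbb R^{n_0\times n_0}$, where $n_0=O(k^{\lceil p/2\rceil})$, and gives $\|\phi\|_*\le\sqrt{p+1}$.

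Let $\Pi$ be the projection onto $F_h$, and put $n_1=\dim F_h=O(k^h)$. For a linear map $Z:F_h\to F_p$, let $\|Z\|_*$ be the nuclear norm of the concatenation $[Ze_1,\dots,Ze_{n_1}]$. Composing $Z$ on the right with an orthogonal projection does not increase this norm.

Assume $\epsilon<1$. Put $\beta=\|\Pi\phi\|=\sqrt{1-q_h}$, $c_0=\sqrt{p+1}/\beta$ and $R=3n_1/\epsilon+c_0$. Consider the convex problem
$$\min\ \Psi(Z,t)=\operatorname{tr}(Z^THZ)+\epsilon t\qquad\text{s.t.}\quad\Pi Z=I,\quad\|Z\|_*\le t\le R.\tag{8}$$

*A near-minimizer gives a good subspace.* Let $(Z,t)$ be $\epsilon$-optimal. The inclusion map is feasible with value at most $2n_1$, so $t\le3n_1/\epsilon$. Put $e=\Pi\phi/\beta$ and
$$Z'=Z(I-ee^T)+\phi e^T/\beta.$$
Then $(Z',t+c_0)$ is feasible, and $Z'$ agrees with $Z$ on $e^\perp$. Comparing objective values and using (7) gives
$$(Ze)^TH(Ze)\le\tau/\beta^2+\epsilon(c_0+1).$$
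Also $\|Ze\|\ge\|\Pi Ze\|=1$. So the $n_1$-dimensional range of $MZ$ contains a unit vector of loss $\tau/(1-q_h)+O(\epsilon)$. PCA with $O(n_1/\epsilon^2)$ fresh samples finds one.

*Solving (8) from samples.* Let $\hat H=I-M^TVM$, where $V$ is the sample covariance, and extend $\hat H-H$ by zero outside $F_p$. Let $\omega$ be the supremum of $|a^T(\hat H-H)a'|$ over unit rank-one matrices $a,a'$. Bernstein's inequality, with a $1/8$-net for each of the four factors, gives $\omega=O(\sqrt{n_0/m})$ with high probability when $m\ge n_0$.

A unit rank-one concatenation has the form $[uw_1^T,\dots,uw_{n_1}^T]$ with $\|u\|=1$ and $\sum\|w_i\|^2=1$. By the singular value decomposition and Cauchy–Schwarz, all feasible $Z,\tilde Z$ therefore satisfy
$$|\operatorname{tr}(Z^T(\hat H-H)\tilde Z)|\le R^2\omega.$$

Run the Frank–Wolfe method from the inclusion map, with step size $\eta=\epsilon/(16R^2)$ and with $\hat H$ in place of $H$ in the gradient. Each step is a semidefinite program. By convexity of the *population* objective $\Psi$, its optimality gaps satisfy
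$$\mathrm{gap}_{i+1}\le(1-\eta)\,\mathrm{gap}_i+4\eta R^2\omega+4\eta^2R^2.$$
If $\omega\le\epsilon/(16R^2)$, the gap falls below $\epsilon$ in polynomially many steps. This needs $m=O(n_0R^4/\epsilon^2)=O(k^{\lceil p/2\rceil+4h})$. Rescaling $\epsilon$ completes the proof. ∎

### B. Statistical Query and Low-Degree Bounds

Choose $\delta>0$ with $(1/2-\delta)(p+1)>\alpha$. Independent uniform points satisfy $\mathbb P(|\langle z,z'\rangle|>t)\le2e^{-kt^2/2}$. So there are $J=\lfloor e^{k^{2\delta}/4}\rfloor$ points $z_j$ with pairwise inner products at most $k^{\delta-1/2}$ in absolute value.

Put $x_j=G(z_j)$ and $v_j=r(z_j)/\|r(z_j)\|$. By Lemma 3(a), condition (5) holds for any fixed $\tau\in(g,q_p)$, with $\eta=Ck^{-(1/2-\delta)(p+1)}=o(k^{-\alpha})$. The bounds of Theorem 2 therefore hold with $s=\eta^{-2}$ and $N=2J$. Both are $o(1)$ for the stated parameters. ∎

### C. Reduction from Tensor PCA

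We may assume $\epsilon<q_p$. Choose $P>p$ with $q_P<\epsilon/2$ and $\sqrt{q_P}+q_P<\rho$. Choose an odd $\nu>P+p$ and $0<\delta<\min\{1/2,\ p/2-\alpha\}$.

We are given $\mathcal Y=\lambda z^{\otimes\nu}+W$ as in Assumption 2, with $z=0$ under the null. We run the test below on both $\mathcal Y$ and $-\mathcal Y$, so in the planted case we may assume $z_1=k^{-1/2}$.

*Step 1: Lower orders.* For fresh Gaussian noise $W'$, the tensors $(\mathcal Y\pm W')/\sqrt2$ have independent noise. We can thus make any constant number of independent copies, losing a constant factor in $\lambda$.

Taking the trace over two indices lowers the order by two and divides the squared signal-to-noise ratio by $k$. Fixing one index to $1$ lowers the order by one and also divides it by $k$. Both operations leave the noise entries independent.

For $i\le p<j\le P$, let $l_{ij}$ be the largest odd integer not exceeding $i+j$. We obtain matrices
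$$B_{ji}=\sqrt{a_ia_j}\,z^{\otimes j}(z^{\otimes i})^T+\sigma_{ji}W_{ji},\qquad\sigma_{ji}^2=O(k^{\delta-l_{ij}/2}),$$
with known $\sigma_{ji}$ and independent standard Gaussian $W_{ji}$. Write $\phi=\Phi_P(z)=\phi_-+\phi_+$, where $\phi_-$ is the component in $F_p$. The blocks form a matrix $B$ with mean $\phi_+\phi_-^T$, which is zero under the null.

*Step 2: Samples.* Let $\gamma=1-q_p$ and $m'=2\lceil k^\alpha\rceil$. Draw a standard Gaussian matrix $\Xi$ with $m'$ columns in $F_p$, and let $\Xi_i$ be its degree-$i$ block. Form $\sqrt\gamma\,\Xi+\gamma^{-1/2}B\Xi$, whose columns lie in $F_P$.

Given $\Xi$, the noise in this matrix has independent Gaussian rows. A row of degree $j>p$ has covariance $\gamma^{-1}\sum_i\sigma_{ji}^2\Xi_i^T\Xi_i$, and the other rows have no noise.

With high probability, $\|\Xi_i\|^2=O(k^\alpha+k^i)$. Since $l_{ij}\ge\max\{p,2i+1\}$, each row covariance has norm $o(1)$. We can therefore add independent Gaussian noise that makes every row covariance exactly $q_PI$.

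Up to total variation distance $o(1)$, the columns are now independent centered Gaussians. With $\Pi$ the projection onto $F_p$, their covariance is
$$\phi\phi^T+(\gamma\Pi-\phi_-\phi_-^T)+q_PI\quad\text{(planted)},\qquad\gamma\Pi+q_PI\quad\text{(null)}.$$
Map them into $\mathbb R^n$ with the isometry of Lemma 3(b) for degree $P$.

*Step 3: The test.* In the planted case, $\gamma\Pi-\phi_-\phi_-^T$ annihilates $\phi$. So $M\phi$ is an eigenvector with eigenvalue $\|\phi\|^2+q_P=1$, and all other eigenvalues are at most $\gamma+q_P$. After normalization, it lies within $\sqrt{q_P}+q_P+o(1)<\rho$ of $G(z)$. The covariance thus belongs to $\mathcal C(T^\rho)$ and has the promised gap.

Run the supposed algorithm on half of the samples. With probability $2/3-o(1)$, its output has variance at least $\gamma+\epsilon$. Under the null, every direction has variance at most $\gamma+\epsilon/2$. The other half of the samples distinguishes these cases with error $o(1)$, contradicting Assumption 2. ∎

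## Appendix E. Proofs for Random Networks

**Example 2.** Condition on the first $i-1$ layers. For fixed unit vectors $h,h'$, the quantity $\langle\sigma(W_ih),\sigma(W_ih')\rangle/n_i$ is an average of independent sub-exponential variables with mean $f_\sigma(\langle h,h'\rangle)$. The function $f_\sigma$ is Lipschitz, because $f'_\sigma(t)=\mathbb E\sigma'(\xi)\sigma'(\xi')$.

Bernstein's inequality and induction on $i$ give kernel error $O(\sqrt{k\log n_1/n_1})$ on all pairs from an $n_1^{-1/2}$-net of $\mathcal S^{k-1}$. With high probability, $\|W_i\|\le3\sqrt{n_i}$ for all $i$. We also have $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$. By induction, the normalizing factors are $(1+o(1))\sqrt{n_i}$ at all inputs, and $G$ is $O(1)$-Lipschitz. The kernel bound therefore extends to the sphere. ∎

**Corollary 3.** For ReLU [23],
$$f_\sigma(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}\pi=\frac1\pi+\frac t2+\frac{t^2}{2\pi}+\frac{t^4}{24\pi}+\cdots.$$
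As $u\downarrow0$, we have $f_\sigma(1-u)=1-u+(c_1+o(1))u^{3/2}$, where $c_1=2\sqrt2/(3\pi)$. Composing $d$ times replaces $c_1$ by $dc_1$.

Let $r_p=\sum_{j>p}q_j$. Since $\sum_pq_pt^p=(1-f(t))/(1-t)$, we get $\sum_pr_pt^p\sim dc_1(1-t)^{-1/2}$ as $t\uparrow1$. Both $r_p$ and $q_p$ are monotone. Karamata's Tauberian theorem and the monotone density theorem [27, XIII.5] then give $r_p\sim dc_1/\sqrt{\pi p}$ and
$$q_p\sim\frac{\sqrt2\,d}{3(\pi p)^{3/2}}.$$

For the lower bounds, take $p=\lfloor2\alpha\rfloor+1$. For the upper bound, take $h=\lceil\sqrt\alpha\rceil$ and $p=2\lfloor\alpha-4h\rfloor-2$, so that $p/2+4h<\alpha$ and $q_h\to0$. In both cases $p\sim2\alpha$. Taking $\epsilon$ and $\rho$ sufficiently small gives (3). ∎
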